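# The Coverage Cost of Classifier-Free Guidance in Flow-based Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based conformal prediction builds a prediction set by sending a Gaussian ball through a flow with classifier-free guidance. A guidance scale $w>1$ tends to shrink the set, but it changes the generated law even when training is perfect. This raises two questions: (1) **how much coverage guidance can cost**, and (2) **whether a larger ball can make up the loss**. We answer both for exact vector fields. If the conditional law of the residual is at most $\Lambda$ times its marginal law, the worst conditional coverage at nominal level $1-\alpha$ is exactly $(1-\alpha)\Lambda^{1-w}$, in every dimension. Hence no radius chosen in advance guarantees more than $\Lambda^{1-w}$. In high dimension the same loss can occur for marginal coverage. When dependence is measured by Rényi divergence, the order $w$ is critical. Above it we obtain a coverage bound that is exact in an explicit range. Below it, coverage can tend to zero while the divergence stays bounded: at $w=1.5$, less than one nat of mutual information suffices. We also characterize the convex state-dependent guidance rules that have a distribution-free guarantee.

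## 1 Introduction

Invertible generative models offer a direct route to prediction sets for vector outcomes. If a map carries a Gaussian to the conditional law of the outcome, then the image of a ball of Gaussian mass $1-\alpha$ has conditional coverage $1-\alpha$. Fang et al. [6] used images of balls under normalizing flows and calibrated the radius on held-out data.

Lee, Xu and Xie [10] developed such sets for time series. Their method, FCP, trains the map by flow matching [11], takes the radius from the chi distribution, and applies classifier-free guidance [7]. Their selected guidance scales lie between $1.05$ and $1.5$, and they report that raising the scale often gives smaller sets with slightly lower coverage. Their coverage theorems assume that the guided flow approximates the conditional law accurately. Perfect training supplies this hypothesis at $w=1$, but not in general at $w>1$. We ask what coverage remains at the scales that are actually used.

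The effect of guidance on sampling has been studied extensively. Bradley and Nakkiran [2] and Chidambaram et al. [4] showed that guidance does not sample the tilted density that motivates it. Skreta et al. [12] identified the missing Feynman–Kac weight, and Jiang and Ma [8] gave an exact path-integral formula for the deterministic sampler. For the stochastic sampler, Xu et al. [13] obtained the corresponding likelihood ratio. For densities bounded above and below on a box, they also bounded the Kullback–Leibler (KL) divergence between the conditional and guided processes by $(w-1)^2$ times that between the conditional and marginal laws.

These results do not determine the worst coverage of a flow-based set. The path integral in [8] has a sign, so dropping it bounds the guided density. It is not clear that this bound can be approached, since the integral accumulates the very score difference that drives guidance. The bound also does not say whether the mass that guidance misses falls inside or outside the set.

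In this work, we determine the worst-case coverage. The main tool is a conservation law for guided flows of Gaussian mixtures whose volatility is spread over many scales. It shows that guidance can discard a fixed fraction of the conditional law, whatever the radius of the ball. This matches the density bound, and it shows that the KL bound of [13] has no analogue for flows. We then extend the loss from one context to nearly all contexts at once, and we study how much Rényi divergence a given loss requires.

## 2 Problem Setup

Fix a time index. Let $H$ be the context given to the flow, and let $Y\in\mathbb R^d$ be the residual of the base predictor. Write $\mu_h$ for the law of $Y$ given $H=h$, and $\nu$ for its marginal law. A set $C_h$ for the residual has *conditional coverage* $\mu_h(C_h)$ and *marginal coverage* $\mathbb E\,\mu_H(C_H)$. The nominal level is $1-\alpha\in(0,1)$.

When one context is fixed, we work with a pair of laws $(\mu,\nu)$. Every pair with $\mu\le\Lambda\nu$ arises from a context of probability $1/\Lambda$.

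For $\mu=L\nu$ and $1<\lambda<\infty$, the Rényi divergence is
$$D_\lambda(\mu\|\nu)=\frac1{\lambda-1}\log\int L^\lambda\,d\nu .$$
We write $D_1$ for the KL divergence and $D_\infty=\log\operatorname{ess\,sup}L$. All of these are infinite if $\mu\not\ll\nu$, and none increases when a Markov kernel is applied to both laws [5]. The divergence between Bernoulli laws with means $c$ and $n$ is denoted by $d_\lambda(c\|n)$.

Throughout, $Z\sim\mathcal N(0,I_d)$, $K(\rho)=\mathbb P(\|Z\|\le\rho)$ and $r=K^{-1}(1-\alpha)$. A source with covariance $\gamma I_d$ reduces to this one by rescaling $Y$.

## 3 Method

### 3.1 Preliminary: The Exact Guided Flow

Let $X_t=tY+(1-t)Z$, with $Z$ independent of $Y$. For $0<t<1$, let $a_t$ and $b_t$ be the densities of $X_t$ when $Y\sim\mu$ and $Y\sim\nu$, and put $L_t=a_t/b_t$. Perfect flow matching with random label dropping returns the fields
$$u^\mu_t(x)=\mathbb E_\mu[Y-Z\mid X_t=x],\qquad u^\nu_t(x)=\mathbb E_\nu[Y-Z\mid X_t=x].$$
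The densities are smooth and positive, and each solves the continuity equation for its field. Differentiating the Gaussian kernel gives $u_t^\mu=x/t+k_t\nabla\log a_t$ with $k_t=(1-t)/t$. Hence
$$u^\mu_t-u^\nu_t=k_t\nabla\log L_t. \tag{1}$$

**Guidance rules.** We allow the scale to depend on the current likelihood ratio, an idea due to Koulischer et al. [9]. A *rule* is a convex $C^2$ function $F:(0,\infty)\to(0,\infty)$ with $F(0+)=0$ and $F(1)=1$, whose *scale* $W(\ell)=\ell F'(\ell)/F(\ell)$ is bounded. We set $F(0)=0$. By convexity, $F(\ell)/\ell$ is nondecreasing and $W\ge1$. The guided field is
$$v_t=u^\nu_t+W(L_t)\,(u^\mu_t-u^\nu_t). \tag{2}$$
Classifier-free guidance with constant scale $w>1$ is the rule $F(\ell)=\ell^w$.

**Prediction set.** Let $\psi_t$ be the flow of $v_t$, and let $Q$ be the law of $\psi_1(Z)$. The set of [10] and its conditional coverage are
$$C=\psi_1(\{\|z\|\le r\}),\qquad \operatorname{cov}(\mu,\nu)=\mu(C).$$
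By construction, $Q(C)=1-\alpha$.

### 3.2 Volatility Mixtures

Our extremal examples are centered Gaussians with random volatility. A *profile* is a pair of $C^1$ functions $A,B:[0,1]\to(0,1]$ with $A'\ge0$, $B'>0$ and $A(1)=B(1)=1$. We regard them as distribution functions of a variable $S\in[0,1]$, with atoms $A(0)$ and $B(0)$ at zero, and we use the same letters for the two laws. Put
$$\sigma_N^2(s)=1+e^{2Ns}\,\mathbf 1\{s>0\}.$$
Let $\mu_N$ and $\nu_N$ be the mixtures of $\mathcal N(0,\sigma_N^2(S)I_d)$ over $S\sim A$ and $S\sim B$. By data processing,
$$D_\lambda(\mu_N\|\nu_N)\le D_\lambda(A\|B),\qquad 1\le\lambda\le\infty. \tag{3}$$

The following picture motivates the construction. For large $N$, the flow resolves the volatility levels one at a time, starting from the largest. At level $s$, the two fields pull outward at rates $A'/A$ and $B'/B$. With constant scale these pulls cancel when $wA'/A=(w-1)B'/B$. The guided flow then ignores every volatile regime, although the conditional law gives them total mass $1-A(0)$.

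## 4 Theory

This section gives the bounds on marginal and conditional coverage, together with the examples that match them. All proofs are in Appendix A. For a constant scale $w>1$, put
$$\beta=\frac{w-1}{w},\qquad I_w=\frac1{w-1}-\log\frac w{w-1}>0 .$$

### 4.1 Marginal Coverage

**Assumption 4.1** (Regularity). The field $v$ extends continuously to $[0,1]\times\mathbb R^d$. Uniformly in $t$, it is locally Lipschitz and has at most linear growth in $x$.

**Remark 4.2.** We call such pairs $(\mu,\nu)$ *regular*. For them, each $\psi_t$ is a homeomorphism. Regularity relaxes the global Lipschitz condition of [10].

For constant scale, the next lemma is essentially contained in [8, 12]. We prove it for all rules.

**Lemma 4.3** (Domination). *Let $(\mu,\nu)$ be regular. For $0<t<1$, the density of $\psi_t(Z)$ is at most $b_tF(L_t)$. If $\mu=L\nu$ and $\int F(L)\,d\nu<\infty$, then $Q\le F(L)\nu$.*

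Guidance can enlarge the set in some contexts and shrink it in others, so one might hope that the errors cancel on average. In the worst case they do not.

**Theorem 4.4** (Marginal coverage). *Fix a constant scale $w>1$, and put $\Lambda_h=\exp D_\infty(\mu_h\|\nu)$.*

*(a) If all pairs $(\mu_h,\nu)$ are regular, the marginal coverage is at least $(1-\alpha)\,\mathbb E\,\Lambda_H^{1-w}$.*

*(b) For every $\Lambda>1$ and $\eta>0$, there are a dimension $d$ and a law of $(H,Y)$ with finitely many contexts, all regular, such that*
$$I(H;Y)\le(1-\Lambda^{1-w})I_w+\eta$$
*and, with probability at least $1-\eta$ over $H$,*
$$\Lambda_H\le\Lambda+\eta,\qquad \operatorname{cov}(\mu_H,\nu)\le(1-\alpha)\Lambda^{1-w}+\eta .$$

Thus the bound in (a) is sharp at every value in $(0,1-\alpha)$. Taking $\Lambda$ large and then $\eta$ small gives marginal coverage arbitrarily close to zero, with mutual information $I(H;Y)<I_w$.

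Independent copies of $(H,Y)$ form an i.i.d. time series, and in our example the zero predictor is the true regression function. The loss is therefore due to guidance alone. This does not contradict [10], whose approximation hypothesis fails here.

### 4.2 Conditional Coverage

We begin with the conservation law behind all our examples.

**Lemma 4.5** (Guided flow of a volatility mixture). *Let $F$ be a rule, let $(A,B)$ be a profile, and put $M=B\,F(A/B)$. Each pair $(\mu_N,\nu_N)$ is regular, and its prediction set is a centered ball of some radius $\rho_N$. If $M>1-\alpha$ on $[0,1]$, then as $N\to\infty$,*
$$K(\rho_N)\to\frac{1-\alpha}{M(0)},\qquad \operatorname{cov}(\mu_N,\nu_N)\to(1-\alpha)\frac{A(0)}{M(0)} .$$

**Theorem 4.6** (Exact worst case under a bounded likelihood ratio). *For every rule $F$, dimension $d\ge1$ and $\Lambda>1$,*
$$\inf\{\operatorname{cov}(\mu,\nu):(\mu,\nu)\text{ regular},\ \mu\le\Lambda\nu\}=(1-\alpha)\frac{\Lambda}{F(\Lambda)} .$$
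*For constant scale, this equals $(1-\alpha)\Lambda^{1-w}$. A single sequence of volatility mixtures approaches the infimum for all $\alpha$ simultaneously.*

Letting $\alpha\to0$ shows that no radius fixed in advance guarantees more than $\Lambda^{1-w}$. For the same mixtures, the flow with $w=1$ returns exactly the highest density region.

**Corollary 4.7** (No KL bound for the guided flow). *For every constant scale $w>1$ and every $\Lambda>1$, the divergence $D_1(\mu\|Q)$ is unbounded over regular pairs with $\mu\le\Lambda\nu$.*

**Corollary 4.8** (Distribution-free guidance). *The infimum of the coverage over all regular pairs is*
$$(1-\alpha)\exp\Big(-\int_1^\infty\frac{W(\ell)-1}{\ell}\,d\ell\Big).$$

A rule therefore has a distribution-free guarantee exactly when this integral converges. For example, $F(\ell)=(1+\kappa)\ell^2/(\ell+\kappa)$ with $\kappa>0$ has scale $1+\kappa/(\ell+\kappa)$. With this rule, a ball of mass $(1+\kappa)(1-\alpha)<1$ gives coverage at least $1-\alpha$ for every regular pair. Such rules must be mild. Since $W(1)\le\lim_{\ell\to\infty}F(\ell)/\ell$, a distribution-free guarantee of $0.95$ requires an initial scale below $1/0.95$.

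**Remark 4.9.** Scales $0<w<1$ behave differently. The function $\ell^w$ is then concave, and the inequalities in the proof of Lemma 4.3 reverse. If $\mu\le\Lambda\nu$, this gives $Q\ge\Lambda^{w-1}\mu$. The miscoverage is then at most $\alpha\Lambda^{1-w}$, which a larger ball does repair.

We next drop the bound on the likelihood ratio and return to a constant scale $w>1$. For $0<c<1-\alpha$, the least divergence that brings coverage down to $c$ is
$$D^*_\lambda(c)=\inf\{D_\lambda(\mu\|\nu):(\mu,\nu)\text{ regular on }\mathbb R^d,\ \operatorname{cov}(\mu,\nu)\le c\}.$$
Put
$$\ell_c=\Big(\frac{1-\alpha}{c}\Big)^{1/(w-1)},\qquad n_c=\frac c{\ell_c},\qquad f(n)=(1-\alpha)^{1/w}n^\beta,$$
so that $f(n_c)=c$. Let $c_*\in(0,1-\alpha)$ be the unique solution of
$$c_*\Big(\frac{w-c_*}{w-1}\Big)^{w-1}=1-\alpha. \tag{4}$$

Define a continuous curve $R_c:[0,1]\to[0,1]$ in three pieces. It is linear from $(0,0)$ to $(n_c,c)$, equals $f$ on $[n_c,n_{\max(c,c_*)}]$, and is linear from there to $(1,1)$. Let $\overline D_\lambda(c)$ be the Rényi divergence of the density $R_c'$ from the uniform density on $[0,1]$.

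Call a pair *radially monotone* if $\nu$ is rotation invariant and $\mu=L\nu$, with $L$ a nonincreasing function of $\|y\|$. This describes a context that makes large errors less likely.

**Theorem 4.10** (Coverage under a Rényi bound). *Let $d\ge1$ and $0<c<1-\alpha$.*

*(a) For $w\le\lambda\le\infty$, we have $D^*_\lambda(c)\ge d_\lambda(c\|n_c)$.*

*(b) For $1\le\lambda\le\infty$, we have $D_\lambda^*(c)\le\overline D_\lambda(c)$. When the infimum is restricted to radially monotone pairs, it equals $\overline D_\lambda(c)$.*

**Corollary 4.11** (The critical order is $w$).

*(a) If $\lambda\ge w$ and $c\ge c_*$, then $D_\lambda^*(c)=d_\lambda(c\|n_c)$.*

*(b) If $w<\lambda<\infty$, then for all $c$,*
$$(1-\alpha)\,\ell_c^{\lambda-w}\le e^{(\lambda-1)D_\lambda^*(c)}\le\frac{\lambda}{\lambda-w}\,\ell_c^{\lambda-w}.$$

*(c) If $1\le\lambda<w$, then $D^*_\lambda(c)$ stays bounded as $c\to0$. In particular, $D_1^*(c)\le I_w$. For $c<c_*$, the exact value among radially monotone pairs is*
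$$\overline D_1(c)=d_1(c_*\|n_{c_*})+I_w(c_*-c).$$

Every finite bound on a divergence of order above $w$ thus guarantees positive coverage, and this is false for every order in $[1,w)$. Part (a) also describes small losses. For $w\le2$, the $\chi^2$ divergence needed to lose an amount $x$ of coverage is
$$(1+o(1))\frac{x^2}{(w-1)^2\alpha(1-\alpha)}\qquad\text{as }x\to0 .$$

## 5 Numerical Values

The table evaluates our formulas at $\alpha=0.05$ for the scales selected in [10]. It involves no simulation.

| Guidance scale $w$ | 1.05 | 1.1 | 1.2 | 1.5 |
|---|---|---|---|---|
| Worst coverage at $\Lambda=2$ | 0.918 | 0.886 | 0.827 | 0.672 |
| Worst coverage at $\Lambda=10$ | 0.847 | 0.755 | 0.599 | 0.300 |
| $\Lambda$ beyond which no fixed radius guarantees $0.95$ | 2.79 | 1.67 | 1.29 | 1.11 |
| Lower end $c_*$ of the exact Rényi range | 0.899 | 0.877 | 0.849 | 0.807 |
| $I_w$ in nats | 16.96 | 7.60 | 3.21 | 0.90 |

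These are worst cases, approached as the range of volatilities grows without bound. They describe what can be guaranteed, and need not describe any particular dataset.

## 6 Conclusion

With exact vector fields, guidance multiplies the guaranteed coverage of a flow-based prediction set by exactly $\Lambda^{1-w}$. When this factor is below the target level, no fixed radius restores the guarantee. One can instead calibrate the radius on data, or use a rule whose scale decays to one as in Corollary 4.8.

Some cases remain open. Outside the radially monotone class, we have not determined $D_\lambda^*(c)$ exactly for $\lambda<w$, or for finite $\lambda$ with $c<c_*$. In particular, we do not know whether small KL divergence forces nearly nominal coverage for arbitrary pairs. Our marginal examples need large dimension, and the marginal worst case in a fixed dimension is also unknown.

## Appendix A: Proofs

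### Proof of Lemma 4.3

We omit the subscript $t$. The two continuity equations and (1) give
$$b\,(\partial_tL+u^\nu\cdot\nabla L)=\partial_ta+\operatorname{div}(au^\nu)=-k\operatorname{div}(b\nabla L).$$
Put $m=bF(L)$. By (1) and (2), $mv=mu^\nu+kbF'(L)\nabla L$. Hence
$$\begin{aligned}\partial_tm+\operatorname{div}(mv)&=-kF'(L)\operatorname{div}(b\nabla L)+k\operatorname{div}\big(bF'(L)\nabla L\big)\\&=kbF''(L)\|\nabla L\|^2\ \ge\ 0 .\end{aligned}$$

The field $v$ is $C^1$ in $x$ for $0<t<1$, and its derivative is locally bounded uniformly in $t$. So $\psi_t$ is a $C^1$ diffeomorphism, and
$$\det D\psi_t(z)=\exp\int_0^t\operatorname{div}v_s(\psi_s(z))\,ds .$$
It follows that $m_t(\psi_t(z))\det D\psi_t(z)$ is nondecreasing in $t$.

As $t\to0$, the determinant tends to one. By dominated convergence, $a_t(\psi_t(z))$ and $b_t(\psi_t(z))$ both tend to the standard Gaussian density $\phi(z)$. Since $F(1)=1$, we obtain $m_t(\psi_t(z))\det D\psi_t(z)\ge\phi(z)$. This is the first claim.

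If $\mu=L\nu$, then $L_t(X_t)=\mathbb E_\nu[L(Y)\mid X_t]$. For bounded continuous $g\ge0$, Jensen's inequality gives
$$\mathbb E\,g(\psi_t(Z))\le\mathbb E_\nu[g(X_t)F(L_t(X_t))]\le\mathbb E_\nu[g(X_t)F(L(Y))].$$
Letting $t\to1$ proves the second claim. ∎

### Proof of Lemma 4.5

*Step 1: the radial equation.* Given $S$, the vector $X_t$ is centered Gaussian with covariance $V_tI_d$, where $V_t=t^2\sigma_N^2(S)+(1-t)^2\ge\frac12$. Therefore
$$u^{\mu_N}_t(x)=x\;\mathbb E\big[\tfrac12\partial_t\log V_t\,\big|\,X_t=x\big], \tag{5}$$
and likewise for $\nu_N$. For fixed $N$, the scalar factor is bounded and smooth on $[0,1]\times\mathbb R^d$, and $L_t$ is smooth and positive there. Since $W$ is bounded and $C^1$, the pair is regular. The flow is a radial homeomorphism, so it maps centered balls to centered balls.

Put $\omega_t^2=t^2+(1-t)^2$ and change time to $\tau=N^{-1}\log(\omega_t/t)$. As $t$ increases from $0$ to $1$, $\tau$ decreases from $\infty$ to $0$. We have $V_t=\omega_t^2/p_S$, where
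$$p_0=1,\qquad p_s=\big(1+e^{2N(s-\tau)}\big)^{-1}\quad(s>0).$$
For $\|z\|=r$, let $\xi_N(\tau)=\|\psi_t(z)\|/\omega_t$. Then $\xi_N(\infty)=r$ and $\xi_N(0)=\rho_N$. Define
$$\begin{aligned}E_A(\tau,\xi)&=A(0)e^{-\xi^2/2}+\int_0^1p_s^{d/2}e^{-p_s\xi^2/2}A'(s)\,ds,\\ J_A(\tau,\xi)&=N\int_0^1(1-p_s)\,p_s^{d/2}e^{-p_s\xi^2/2}A'(s)\,ds,\end{aligned}$$
and define $E_B$ and $J_B$ in the same way. We have $L_t=E_A/E_B$ and $\partial_\tau\log p_s=2N(1-p_s)$. So (2) and (5) give
$$\frac{d\log\xi_N}{d\tau}=g_N(\tau,\xi_N),\qquad g_N=-\frac{J_B}{E_B}-W\Big(\frac{E_A}{E_B}\Big)\Big(\frac{J_A}{E_A}-\frac{J_B}{E_B}\Big).$$

*Step 2: the limiting equation.* Extend $A'$ by zero outside $[0,1]$. The substitution $p=p_s$ gives
$$J_A=\frac12\int_0^1p^{d/2-1}e^{-p\xi^2/2}\,A'\Big(\tau+\frac1{2N}\log\frac{1-p}p\Big)\,dp. \tag{6}$$
For $0<\tau<1$, dominated convergence yields $E_A\to A(\tau)e^{-\xi^2/2}$ and
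$$J_A\to A'(\tau)\,\xi^{-d}\int_0^\xi\rho^{d-1}e^{-\rho^2/2}\,d\rho=A'(\tau)\,e^{-\xi^2/2}\frac{K(\xi)}{\xi K'(\xi)} .$$
The same limits hold for $B$. Since $M'/M=B'/B+W(A/B)(A'/A-B'/B)$,
$$g_N(\tau,\xi)\to g(\tau,\xi):=-\frac{M'(\tau)}{M(\tau)}\,\frac{K(\xi)}{\xi K'(\xi)} .$$
The equation $d\log\xi/d\tau=g$ conserves $K(\xi)M$. Its solution with $\xi(1)=r$ is
$$\xi(\tau)=K^{-1}\big((1-\alpha)/M(\tau)\big),$$
which exists on $[0,1]$ because $M>1-\alpha$.

*Step 3: convergence.* Choose a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains the range of $\xi(\cdot)$. For $\xi\in\mathcal I$, the functions $E_A$ and $E_B$ lie between a positive constant and one. Their $\xi$-derivatives are bounded, and by (6) so are $J_A$, $J_B$ and their $\xi$-derivatives. All these bounds are uniform in $N$ and $\tau$. Thus $g_N$ is uniformly bounded and uniformly Lipschitz in $\log\xi$ on $\mathcal I$.

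For $\tau\ge1$, the bound $1-p_s\le e^{2N(s-\tau)}$ gives $|g_N|\le C_0e^{-2N(\tau-1)}$ on $\mathcal I$. Hence $\xi_N(1)\to r$. For $\tau\in[0,1]$, and as long as $\xi_N$ stays in $\mathcal I$, Gronwall's inequality gives
$$\Big|\log\frac{\xi_N(\tau)}{\xi(\tau)}\Big|\le C_1\Big(\Big|\log\frac{\xi_N(1)}r\Big|+\int_0^1|g_N-g|(s,\xi(s))\,ds\Big).$$
The right side tends to zero by dominated convergence. So $\xi_N$ stays in $\mathcal I$ for large $N$, and $\rho_N\to\xi(0)$.

Finally, the components with $S>0$ give vanishing total mass to any fixed ball. Thus $\mu_N(C)\to A(0)K(\xi(0))$. ∎

### Proof of Theorem 4.6

If $L\le\Lambda$, then $F(L)\le LF(\Lambda)/\Lambda$. Lemma 4.3 gives $1-\alpha=Q(C)\le\mu(C)F(\Lambda)/\Lambda$.

For sharpness, let $\ell(s)=\Lambda-(\Lambda-1)s$ and take
$$A(s)=\frac{\ell(s)}{F(\ell(s))},\qquad B(s)=\frac1{F(\ell(s))}. \tag{7}$$
This is a profile, because $F'>0$ and $F(\ell)/\ell$ is nondecreasing. The ratio $dA/dB$ equals $\Lambda$ at the atom and $\ell(1-1/W(\ell))\le\Lambda$ elsewhere. Hence $\mu_N\le\Lambda\nu_N$. Since $M\equiv1$, Lemma 4.5 applies for every $\alpha$ and gives the limit $(1-\alpha)\Lambda/F(\Lambda)$. ∎

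We record the divergences of the profile (7) for constant scale. In that case $A=B^\beta$ and $B(0)=\Lambda^{-w}$. For $\lambda\ne w$,
$$\int\Big(\frac{dA}{dB}\Big)^\lambda dB=\Lambda^{\lambda-w}+\beta^\lambda\int_{\Lambda^{-w}}^1x^{-\lambda/w}\,dx=\Lambda^{\lambda-w}+\frac{w\beta^\lambda}{\lambda-w}\big(\Lambda^{\lambda-w}-1\big). \tag{8}$$
Differentiating at $\lambda=1$ gives
$$D_1(A\|B)=(1-\Lambda^{1-w})I_w. \tag{9}$$

### Proofs of Corollaries 4.7 and 4.8

For the profile (7), the guided law $Q_N$ does not depend on $\alpha$. Data processing, applied to the event $C$, gives
$$\liminf_N D_1(\mu_N\|Q_N)\ge d_1\big((1-\alpha)\Lambda^{1-w}\,\big\|\,1-\alpha\big)$$
for every $\alpha$. The right side diverges as $\alpha\to0$. This proves Corollary 4.7.

For Corollary 4.8, put
$$\Theta=\sup_\ell\frac{F(\ell)}\ell=\exp\int_1^\infty\frac{W(\ell)-1}\ell\,d\ell .$$
Letting $\Lambda\to\infty$ in Theorem 4.6 shows that the infimum is at most $(1-\alpha)/\Theta$. If $\Theta<\infty$, Lemma 4.3 bounds the density of $\psi_t(Z)$ by $\Theta a_t$. Taking weak limits gives $Q\le\Theta\mu$, and hence the reverse inequality. ∎

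### Proof of Theorem 4.4

Part (a) follows by averaging the lower bound of Theorem 4.6 over $H$.

For (b), each context will act on its own coordinate. Let $A$ and $B$ be the laws in (7), and put $l=dA/dB$. Then $0\le l\le\Lambda$ and $\int l\,dB=1$. Fix $\delta>0$.

*Step 1: the joint law.* On $[0,1]^d$, define
$$\mathcal E_j=\Big\{s:\sum_{i\ne j}l(s_i)\le(1+\delta)d-\Lambda\Big\}.$$
By the law of large numbers, we can fix $d\ge2$ such that $\theta:=B^{\otimes d}(\mathcal E_j)\ge1/(1+\delta)$. The event $\mathcal E_j$ does not depend on $s_j$. Hence
$$g_j(s)=l(s_j)\,\mathbf 1_{\mathcal E_j}(s)/\theta$$
is a probability density relative to $B^{\otimes d}$.

If some $\mathcal E_j$ holds, then $\sum_il(s_i)\le(1+\delta)d$. Otherwise all the $g_j$ vanish. So $\bar g=d^{-1}\sum_{j=1}^dg_j$ is at most $(1+\delta)^2$ everywhere. With $\pi=(1+\delta)^{-2}$, the function $g_0=(1-\pi\bar g)/(1-\pi)$ is therefore also a probability density.

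Let $\mathbb P(H=0)=1-\pi$, and let $\mathbb P(H=j)=\pi/d$ for $1\le j\le d$. Given $H=j$, draw $S$ with density $g_j$. Then $S$ has marginal law exactly $B^{\otimes d}$. Put $Y_i=\sigma_N(S_i)G_i$, where the $G_i$ are independent standard normals, independent of $(H,S)$. Formula (5) holds in each coordinate, so all contexts are regular.

*Step 2: dependence.* For $j\ge1$ we have $\Lambda_j\le(1+\delta)\Lambda$. Since $g_0\le1/(1-\pi)$, equation (9) gives
$$I(H;Y)\le I(H;S)\le(1-\Lambda^{1-w})I_w+\log(1+\delta)+(1-\pi)\log\frac1{1-\pi}.$$

*Step 3: coverage.* Fix $j\ge1$, and split $Y$ into $Y_j$ and the remaining block $Y'$. The conditional law is $\mu_N\otimes\mu'$ and the marginal law is $\nu_N\otimes\nu'$. Here $\mu_N$ and $\nu_N$ are the one-dimensional mixtures for (7), and $\mu'\le(1+\delta)\nu'$.

Both fields act separately on the two blocks, and so does the guided flow, because $w$ is constant. Given $H=j$, the blocks $\zeta_j$ and $\zeta'$ of $\psi_1^{-1}(Y)$ are therefore independent.

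Lemma 4.3 gives $Q'\le(1+\delta)^{w-1}\mu'$ for the guided law $Q'$ of the second block. The total variation distance between $Q'$ and $\mu'$ is thus at most $1-(1+\delta)^{1-w}\le(w-1)\delta$. Applying the inverse flow, the same bound holds between the law of $\zeta'$ and the standard Gaussian measure $\gamma_{d-1}$.

For the first block, Lemma 4.5 gives, for every $\rho>0$,
$$\mathbb P(|\zeta_j|\le\rho\mid H=j)\to\Lambda^{1-w}\,\mathbb P(|G_1|\le\rho).$$
The coverage in context $j$ is at most
$$(w-1)\delta+\int_{\|z'\|<r}\mathbb P\Big(|\zeta_j|\le\sqrt{r^2-\|z'\|^2}\;\Big|\;H=j\Big)\,\gamma_{d-1}(dz').$$
By dominated convergence, this tends to $(w-1)\delta+(1-\alpha)\Lambda^{1-w}$. Choosing $\delta$ small, then $d$, and then $N$ large completes the proof. ∎

### Proof of Theorem 4.10

*Part (a).* We reduce to a two-point problem, as is done for coverage under distribution shift in [3]. Suppose that $\mu(C)\le c$ and $D_\lambda(\mu\|\nu)<\infty$. Choose $\varphi$ with $\mathbf 1_C\le\varphi\le1$ and $\int\varphi\,d\mu=c$. Let $\mathbb E_\varphi$ denote expectation under $\varphi\mu/c$. Since $\lambda\ge w$, Lemma 4.3 applies and gives
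$$1-\alpha\le\int\varphi L^w\,d\nu=c\,\mathbb E_\varphi L^{w-1}.$$
So $\mathbb E_\varphi L^{w-1}\ge\ell_c^{w-1}$. This settles $\lambda=\infty$, because $d_\infty(c\|n_c)=\log\ell_c$.

For finite $\lambda$, put $\ell=(\mathbb E_\varphi L^{\lambda-1})^{1/(\lambda-1)}$. Monotonicity of power means gives $\ell\ge\ell_c$ and
$$\int\varphi\,d\nu\ge c\,\mathbb E_\varphi L^{-1}\ge c/\ell .$$
Hölder's inequality for the measure $(1-\varphi)\nu$ then yields
$$\int L^\lambda\,d\nu\ge c\,\ell^{\lambda-1}+(1-c)^\lambda(1-c/\ell)^{1-\lambda}=e^{(\lambda-1)d_\lambda(c\|c/\ell)}.$$
The function $n\mapsto d_\lambda(c\|n)$ decreases on $(0,c]$, and $c/\ell\le n_c$. This proves (a).

*Part (b), shape of $R_c$.* The function $x\big((w-x)/(w-1)\big)^{w-1}$ increases strictly from $0$ to $1$ on $[0,1]$ and exceeds $x$ in the interior. So (4) has a unique root in $(0,1-\alpha)$.

The tangent to $f$ at $n_x$ has slope $\beta\ell_x$. The chord from $(n_x,x)$ to $(1,1)$ satisfies
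$$\frac{1-x}{1-n_x}\ge\beta\ell_x\iff\ell_x\le\frac{w-x}{w-1}\iff x\ge c_*,$$
with equality at $c_*$. The first piece of $R_c$ has slope $\ell_c$, which exceeds all its later slopes. Since $f$ is concave, it follows that $R_c$ is concave, and that on $[n_c,1]$ it is $C^1$ and at least $f$.

*Part (b), upper bound.* Let $B_0(s)=n_c+(1-n_c)s$. For $0<\delta<n_c$, take the profile
$$A(s)=R_c(B_0(s)),\qquad B(s)=B_0(s)-\delta(1-s).$$
The inequality $R_c\ge f$ says that $A^wB_0^{1-w}\ge1-\alpha$. Since $B<B_0$ on $[0,1)$ and $M(1)=1$, we get $M>1-\alpha$ on $[0,1]$. By Lemma 4.5, the coverage tends to
$$(1-\alpha)\Big(\frac{c}{n_c-\delta}\Big)^{1-w}<c .$$
Also $D_\lambda(A\|B)\to\overline D_\lambda(c)$ as $\delta\to0$. Together with (3), this proves the upper bound.

These pairs are radially monotone. Indeed, $dA/dB$ is nonincreasing in $S$, and the posterior law of $S$ given $Y=y$ increases with $\|y\|$ in the likelihood ratio order.

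*Part (b), lower bound for radially monotone pairs.* Let $(\mu,\nu)$ be regular and radially monotone, with coverage at most $c$. We first show that $L_t$ is nonincreasing in $\|x\|$. Under $\nu$, the likelihood of $\|Y\|=\rho$ given $X_t=x$ is proportional to
$$e^{-t^2\rho^2/(2(1-t)^2)}\,\Psi\Big(\frac{t\rho\|x\|}{(1-t)^2}\Big),$$
where $\Psi$ is the moment generating function of one coordinate of a uniform unit vector. Its power series has nonnegative coefficients, so $\log\Psi(e^y)$ is convex in $y$. The posterior law of $\|Y\|$ therefore increases with $\|x\|$ in the likelihood ratio order. Since $L_t(x)=\mathbb E_\nu[L(Y)\mid X_t=x]$, the claim follows.

Let $C_t=\psi_t(\{\|z\|\le r\})$, which is a centered ball. Let $U_t$ and $V_t$ now denote its masses under $a_t$ and $b_t$. The continuity equations and (1) give
$$V_t'=wk_t\int_{\partial C_t}b_t\,\partial_\rho\log L_t\le0,\qquad U_t'=(w-1)k_t\int_{\partial C_t}a_t\,\partial_\rho\log L_t ,$$
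where $\partial_\rho$ is the radial derivative. Hence $U_t'=\beta\,L_t|_{\partial C_t}\,V_t'$. By monotonicity, $L_t|_{\partial C_t}\le U_t/V_t$, so $U_t'/U_t\ge\beta V_t'/V_t$. Both masses tend to $1-\alpha$ as $t\to0$. Therefore
$$U_t^wV_t^{1-w}\ge1-\alpha\qquad(0<t<1).$$

The radius of $C_t$ is continuous in $t$ and $C$ is closed, so $\limsup_{t\to1}U_t\le\mu(C)\le c$. For each $x\in(c,1-\alpha)$ there is thus a time $t$ with $U_t=x$, and then $V_t\le n_x$. The randomized test $y\mapsto\mathbb P(ty+(1-t)Z\in C_t)$ has mean $V_t$ under $\nu$ and mean $x$ under $\mu$.

Consider the power function
$$R(n)=\sup\Big\{\int\varphi\,d\mu:\ 0\le\varphi\le1,\ \int\varphi\,d\nu\le n\Big\}.$$
It is concave and continuous on $(0,1]$, with $R(0)\ge0$ and $R(1)=1$. We have shown that $R\ge f$ on $[n_c,1-\alpha]$, so concavity on $[0,1]$ gives $R\ge R_c$.

Since $R_c'$ is nonincreasing, $R_c$ is the power function of the pair $(R_c'(n)\,dn,\ dn)$ on $[0,1]$. Blackwell's theorem [1] states that if one pair has a pointwise larger power function than another, then some Markov kernel maps the first pair to the second. Data processing now gives $D_\lambda(\mu\|\nu)\ge\overline D_\lambda(c)$. ∎

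### Proof of Corollary 4.11

For $c\ge c_*$, the curve $R_c$ consists of two segments. So $\overline D_\lambda(c)=d_\lambda(c\|n_c)$, and Theorem 4.10 gives (a).

The lower bound in (b) follows from
$$e^{(\lambda-1)d_\lambda(c\|n_c)}\ge c\,\ell_c^{\lambda-1}=(1-\alpha)\,\ell_c^{\lambda-w}.$$

For the upper bounds, use the profile (7) with $\Lambda>\ell_c$. Its coverage is below $c$ for large $N$, and we then let $\Lambda\downarrow\ell_c$. If $\lambda>w$, expression (8) is at most $\Lambda^{\lambda-w}\lambda/(\lambda-w)$, which proves (b). If $1<\lambda<w$, it is at most $1+w/(w-\lambda)$ for every $\Lambda$. For $\lambda=1$, equation (9) gives the bound $I_w$.

Finally, for $c\le c_*$,
$$\overline D_1(c)=c\log\ell_c+\int_c^{c_*}\log(\beta\ell_x)\,dx+(1-c_*)\log(\beta\ell_{c_*}).$$
Its derivative in $c$ is $-1/(w-1)-\log\beta=-I_w$, and its value at $c_*$ is $d_1(c_*\|n_{c_*})$. This proves (c). ∎
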